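\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of Arbitrary Rates of Convergence for Projected Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Sch\"otz's central limit theorem for projected sample means on planar curves, in which the rate of convergence can be prescribed almost at will.

The known proof expands the projection inside a cone and then controls five error probabilities. We replace both steps by one exact identity, to which Slutsky's lemma applies. No assumption is added.

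The 2019 statement of the theorem includes two claims on Cartesian coordinates that are false in general and that its author has since replaced. We prove the corrected theorem in full. We also give criteria for the two original claims and compute the true limits in the examples where they fail.
\end{abstract}

\section{Introduction}

Consider a square integrable random vector $Z$ in $\R^2$, the average $\bar Z_n$ of $n$ independent copies of $Z$, and a compact set $\Q\subseteq\R^2$. A point $m\in\Q$ closest to $\E[Z]$ is a \textit{projected population mean}, and a point $m_n\in\Q$ closest to $\bar Z_n$ is a \textit{projected sample mean}. For $\Q$-valued observations, these are the extrinsic means.

If the projection onto $\Q$ is smooth near $\E[Z]$, then $\sqrt n(m_n-m)$ is asymptotically normal \cite{HL98,BP05}. Slower rates are known for intrinsic means on circles and spheres \cite{HH15,EH19}. Sch\"otz \cite[Theorem 5]{Sch19} showed that projected means can have essentially any rate. To each continuous, strictly increasing $f$ with $f(0)=0$ he assigns a curve on which the angle $t_n$ of $m_n$ has asymptotic quantiles of the form $\pm f(s/\sqrt n)$. This is the theorem we reprove.

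\subsection{Known Statements and Proofs}

In \cite{Sch19}, the theorem also asserts limits for the two Cartesian coordinates of $m_n$ on the scale $f(s/\sqrt n)$. These are \textbf{(C1)} and \textbf{(C2)} below. Both fail for some $f$, so they cannot be proved as stated. The revised version \cite{Sch-v3} points this out and replaces them by bounds relative to $t_n$. It leaves the limit law of $t_n$ unchanged.

The two versions use the same method. Write $g=f^{-1}$. The terms in the first-order condition for the projection of $(x,y)'$ are expanded one by one, and a perturbation inequality shows that the angle $t$ of the projection satisfies $g(t)=y+o(y)$, provided that $x=O(y)$. The sample mean need not satisfy this restriction. It is therefore confined to a cone with high probability, and the limit is assembled from four families of events and five error bounds.

The closest other work we know is \cite[Theorem II.2]{Nak26}. There, bracketing estimates for empirical processes show, in a general metric setting, that the gradient of the population Fr\'echet function at the sample mean is asymptotically normal. That result requires a H\"older continuous gradient and a moment of order greater than two. Neither is available here.

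\subsection{Our Argument}

The first-order condition says that $g(t_n)$ \emph{equals} the inner product of $\bar Z_n$ with a tangent vector of the curve at $m_n$. By consistency, this vector tends to $(0,1)'$. Hence $\sqrt n\,g(t_n)$ has the same limit law as the second coordinate of $\sqrt n\,\bar Z_n$. The speed at which the tangent vector converges is irrelevant, so no expansion is needed. The two coordinates of $\bar Z_n$ are never compared, so no cone is needed.

The construction, the use of the first-order condition, and the insight that $g(t_n)$ is the right scale are Sch\"otz's \cite[Lemma 1 and Remark 7]{Sch19}. The general idea of proving normality for the population score at an estimator, rather than for the estimator itself, is found in Huber's work \cite{Hub67} and also underlies \cite{Nak26}. Our simplification is to pass to the limit directly in the unexpanded equation.

\subsection{Outline}

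Section~\ref{sec:res} recalls the curve and states the limit theorem (Theorem~\ref{thm}) and the criteria for the Cartesian claims (Proposition~\ref{prop}). Section~\ref{sec:illu} evaluates both for three families of functions $f$. Section~\ref{sec:proofs} contains the proofs. The whole proof of the theorem is Section~\ref{ssec:thm}, which uses neither the proposition nor the examples.

\section{Results}\label{sec:res}

We keep the assumption and the construction of \cite{Sch19}.
\begin{itemize}[leftmargin=4em]
\item[\textbf{(A0)}:] For some $b>0$, the function $f\colon[0,b]\to\R$ is continuous, strictly increasing, and vanishes at $0$.
\end{itemize}
Put $B:=f(b)$, and let $g\colon[-B,B]\to[-b,b]$ be the odd extension of $f^{-1}$. For $t\in[-B,B]$, set
\begin{equation}\label{eq:q}
r(t):=1+\int_0^t g(u)\,\mathrm du\,,\qquad
q(t):=r(t)\begin{pmatrix}\cos t\\ \sin t\end{pmatrix},\qquad
\Q:=q([-B,B])\,.
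\end{equation}
The function $r$ is even and strictly increasing on $[0,B]$, with $r(0)=1$ and $\dot r=g$. Since $g$ is continuous and $g(0)=0$,
\begin{equation}\label{eq:props}
q\in\mathcal C^1\,,\qquad \norm{q(t)}=r(t)\,,\qquad q(0)=(1,0)'\,,\qquad \dot q(0)=(0,1)'\,.
\end{equation}
Throughout, $\Phi$ is the standard normal distribution function.

\begin{theorem}[{Sch\"otz \cite[Theorem 5]{Sch-v3}}]\label{thm}
Suppose that \textbf{(A0)} holds and that $Z=(X,Y)'$ is square integrable and centered, with $\mathbb V[Y]=\sigma^2>0$. Let $t_n$ be any $[-B,B]$-valued random variable such that $m_n=(m_{n,1},m_{n,2})'=q(t_n)$ is a point of $\Q$ closest to $\bar Z_n$.
\begin{enumerate}[label=(\roman*)]
\item The point $m=q(0)=(1,0)'$ is the only minimizer over $p\in\Q$ of $\norm{\E[Z]-p}$, and also of $\E[\norm{Z-p}^2]$.
\item We have $W_n:=\sqrt n\,g(t_n)\dto W\sim\mathcal N(0,\sigma^2)$. In particular, for every $s\ge0$ and either sign,
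\[
\lim_{n\to\infty}\Prob\left(\pm t_n\le f\Bigl(\frac{s}{\sqrt n}\Bigr)\right)=\Phi\Bigl(\frac s\sigma\Bigr)\,.
\]
\item For some random variables $\epsilon_n$ that tend to $0$ in probability,
\[
|m_{n,1}-1|\le\epsilon_n|t_n|\qquad\text{and}\qquad|m_{n,2}-t_n|\le\epsilon_n|t_n|\,.
\]
\end{enumerate}
\end{theorem}

In place of (iii), the 2019 version makes the following claims.
\begin{itemize}[leftmargin=4em]
\item[\textbf{(C1)}:] $\Prob\bigl(|m_{n,1}-1|\ge f(s/\sqrt n)\bigr)\to0$ for all $s>0$.
\item[\textbf{(C2)}:] $\Prob\bigl(\pm m_{n,2}\le f(s/\sqrt n)\bigr)\to\Phi(s/\sigma)$ for all $s\ge0$ and both signs.
\end{itemize}
We have excluded $s=0$ from \textbf{(C1)}, as the probability then equals $1$. To decide when these claims hold, define for small $t>0$
\[
h_1(t):=|r(t)\cos t-1|\,,\qquad h_2(t):=r(t)\sin t\,,\qquad \kappa_j(t):=\frac{g(h_j(t))}{g(t)}\,.
\]

\begin{proposition}\label{prop}
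Under the assumptions of Theorem~\ref{thm}, the following holds, where limits of $\kappa_j$ are taken as $t\searrow0$.
\begin{enumerate}[label=(\roman*)]
\item Let $s>0$ and $c\in[0,\infty)$. Then
\begin{align*}
\kappa_1(t)\to c\quad&\Longrightarrow\quad\Prob\bigl(|m_{n,1}-1|\ge f(s/\sqrt n)\bigr)\to\Prob(c|W|\ge s)\,,\\
\kappa_2(t)\to c\quad&\Longrightarrow\quad\Prob\bigl(\pm m_{n,2}\le f(s/\sqrt n)\bigr)\to\Prob(cW\le s)\,.
\end{align*}
\item \textbf{(C1)} holds if $\kappa_1(t)\to0$. The converse is true if $h_1$ is nondecreasing near $0$.
\item \textbf{(C2)} holds if and only if $\kappa_2(t)\to1$.
\end{enumerate}
\end{proposition}

\begin{remark}[A curve on which \textbf{(C2)} always holds]
The proof of Theorem~\ref{thm} uses no property of $q$ beyond \eqref{eq:props}. Decrease $b$ until $B<1$. Then
\[
\hat q(t):=\Bigl(\sqrt{r(t)^2-t^2},\ t\Bigr)'
\]
also satisfies \eqref{eq:props}. On this curve $m_{n,2}=t_n$, so \textbf{(C2)} is true for every $f$ with \textbf{(A0)}.
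\end{remark}

\section{Illustration}\label{sec:illu}

The explicit rates of \cite[Corollary 9]{Sch19} follow by substituting into $t_n=\sgn(W_n)f(|W_n|/\sqrt n)$. Proposition~\ref{prop} settles the Cartesian claims for the same functions.

\begin{corollary}\label{coro}
Let $\gamma>0$, and let $Z$ and $t_n$ be as in Theorem~\ref{thm}.
\begin{enumerate}[label=(\roman*)]
\item For $f(y)=y^\gamma$, we have $n^{\gamma/2}t_n\dto\sgn(W)|W|^\gamma$. Both \textbf{(C1)} and \textbf{(C2)} hold.
\item For $f(y)=(-\log y)^{-\gamma}$ and $b<1$, we have $(\frac12\log n)^\gamma t_n\dto\sgn(W)$, and \textbf{(C1)} holds. For $s>0$,
\[
\Prob\bigl(\pm m_{n,2}\le f(s/\sqrt n)\bigr)\to
\begin{cases}
\Phi(s/\sigma)&\text{if }\gamma>\frac12\,,\\
\Phi(\mathrm e^{1/3}s/\sigma)&\text{if }\gamma=\frac12\,,\\
1&\text{if }\gamma<\frac12\,.
\end{cases}
\]
Thus \textbf{(C2)} holds exactly when $\gamma>\frac12$.
\item For $f(y)=\exp(-y^{-\gamma})$, we have $\Prob\bigl(\pm\exp((\sqrt n/\rho)^\gamma)\,t_n\le u\bigr)\to\Phi(\rho/\sigma)$ for all $\rho,u>0$, and \textbf{(C2)} holds. For $s>0$,
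\[
\Prob\bigl(|m_{n,1}-1|\ge f(s/\sqrt n)\bigr)\to2\bigl(1-\Phi(s/\sigma)\bigr)\,,
\]
so \textbf{(C1)} fails.
\end{enumerate}
\end{corollary}

\begin{remark}[On the counterexamples]
The failures in (ii) and (iii) are recorded in the version history of \cite{Sch-v3}. The corollary supplies the limits that hold instead.
\end{remark}

\section{Proofs}\label{sec:proofs}

We use the classical central limit theorem, $\sqrt n\,\bar Z_n\dto\mathcal N(0,\operatorname{Cov}(Z))$, the continuous mapping theorem, and Slutsky's lemma: if $U_n\dto U$ and $V_n$ tends in probability to a constant vector $v$, then $\langle U_n,V_n\rangle\dto\langle U,v\rangle$. Limits in distribution are unaffected by changes on events whose probability tends to $0$. See \cite[Chapter 2]{vdV98}.

\subsection{Theorem~\ref{thm}}\label{ssec:thm}

\begin{enumerate}[label=(\roman*)]
\item As $\E[Z]=0$, we have $\norm{\E[Z]-q(t)}=r(t)$ and $\E[\norm{Z-q(t)}^2]=\E[\norm Z^2]+r(t)^2$. Both are minimal only at $t=0$.

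\item The point $q(t_n)$ is at least as close to $\bar Z_n$ as $q(0)$ is, so
\[
r(t_n)\le\norm{q(t_n)-\bar Z_n}+\norm{\bar Z_n}\le1+2\norm{\bar Z_n}\,.
\]
Hence $\Prob(|t_n|\ge\delta)\le\Prob(2\norm{\bar Z_n}\ge r(\delta)-1)\to0$ for all $\delta\in(0,B]$. That is, $t_n\to0$ in probability.

With probability tending to $1$, therefore, $t_n$ is an interior minimizer of
\[
t\mapsto\norm{q(t)-\bar Z_n}^2=r(t)^2-2\langle\bar Z_n,q(t)\rangle+\norm{\bar Z_n}^2\,.
\]
The derivative then vanishes at $t_n$. As $\dot r=g$, this reads
\[
\sqrt n\,g(t_n)=\Bigl\langle\sqrt n\,\bar Z_n\,,\ \frac{\dot q(t_n)}{r(t_n)}\Bigr\rangle\,.
\]
By continuity, $\dot q(t_n)/r(t_n)\to(0,1)'$ in probability. The central limit theorem and Slutsky's lemma give $W_n\dto\mathcal N(0,\sigma^2)$. Since $g$ is odd and strictly increasing, $\{\pm t_n\le f(s/\sqrt n)\}=\{\pm W_n\le s\}$ as soon as $s/\sqrt n\le b$, and the two limits follow.

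\item By \eqref{eq:props}, $\norm{q(t)-(1,t)'}=\epsilon(t)|t|$ for a continuous function $\epsilon$ with $\epsilon(0)=0$. Take $\epsilon_n:=\epsilon(t_n)$.\qed
\end{enumerate}

\subsection{Proposition~\ref{prop}}

We have $h_1(0)=h_2(0)=0$ and $\dot h_2(0)=1$. Choose $\delta\in(0,B]$ so that both functions map $[0,\delta]$ into $[0,B]$ and $h_2$ is increasing there. For the converse in (ii), require also that $h_1$ is nondecreasing on $[0,\delta]$. Redefine $h_j(t):=h_j(\delta)$ for $t>\delta$, and put
\[
V_{n,j}:=\sgn(t_n)\sqrt n\,g\bigl(h_j(|t_n|)\bigr)\,.
\]
The event $\{|t_n|\le\delta\}$ has probability tending to $1$. On it, for $0\le s\le b\sqrt n$,
\begin{equation}\label{eq:events}
\begin{aligned}
|m_{n,1}-1|\ge f(s/\sqrt n)&\iff|V_{n,1}|\ge s\,,\\
\pm m_{n,2}\le f(s/\sqrt n)&\iff\pm V_{n,2}\le s\,.
\end{aligned}
\end{equation}
If $\kappa_j(t)\to c$, set $\kappa_j(0):=c$. Then $V_{n,j}=\kappa_j(|t_n|)\,W_n\dto cW$ by Slutsky's lemma. The limit has no atom at $\pm s$ if $s>0$ or $c>0$. This proves (i) and the sufficiency in (ii) and (iii).

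Conversely, by \eqref{eq:events}, \textbf{(C1)} implies $|V_{n,1}|\dto0$ and \textbf{(C2)} implies $|V_{n,2}|\dto|W|$. So it suffices to show that $|V_{n,j}|\dto c|W|$ forces $\kappa_j(t)\to c$ when $h_j$ is nondecreasing.

Let $\tau_n$ be a median of $|t_n|$, and let $a>0$ be the median of $|W|$. Nondecreasing maps send medians to medians, and medians converge under convergence in distribution if the limit has only one. Hence
\[
\sqrt n\,g(\tau_n)\to a\qquad\text{and}\qquad\sqrt n\,g(h_j(\tau_n))\to ca\,.
\]
In particular, $\tau_n\to0$, and $\tau_n>0$ for large $n$. Given a small $t>0$, let $n$ be the largest index with $\tau_n\ge t$. Then $\tau_{n+1}<t\le\tau_n$, so
\[
\frac{g(h_j(\tau_{n+1}))}{g(\tau_n)}\le\kappa_j(t)\le\frac{g(h_j(\tau_n))}{g(\tau_{n+1})}\,.
\]
As $t\searrow0$, we have $n\to\infty$, and both bounds tend to $c$.\qed

\subsection{Corollary~\ref{coro}}

In each case we derive the limit for $t_n$ from $W_n\dto W$ and compute the limits of $\kappa_1$ and $\kappa_2$. The remaining claims then follow from Proposition~\ref{prop}. By \eqref{eq:props}, we always have $h_1(t)=o(t)$ and $h_2(t)\sim t$.
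\begin{enumerate}[label=(\roman*)]
\item Here $n^{\gamma/2}t_n=\sgn(W_n)|W_n|^\gamma$. From $\kappa_j(t)=(h_j(t)/t)^{1/\gamma}$ we get $\kappa_1(t)\to0$ and $\kappa_2(t)\to1$.

\item On $\{W_n\ne0\}$,
\[
\bigl(\tfrac12\log n\bigr)^\gamma t_n=\sgn(W_n)\Bigl(1-\frac{2\log|W_n|}{\log n}\Bigr)^{-\gamma}.
\]
This tends to $\sgn(W)$ in distribution, because $W\neq0$ almost surely.

As $g(t)=\exp(-t^{-1/\gamma})$, we have $\log\kappa_j(t)=t^{-1/\gamma}\bigl(1-(h_j(t)/t)^{-1/\gamma}\bigr)$. Thus $\kappa_1(t)\to0$. Moreover, $0\le r(t)-1\le tg(t)=O(t^4)$ gives $h_2(t)/t=1-t^2/6+O(t^4)$, whence
\[
\log\kappa_2(t)\sim-\frac{t^{2-1/\gamma}}{6\gamma}\,.
\]
So $\kappa_2(t)$ tends to $1$, $\mathrm e^{-1/3}$, or $0$ for $\gamma>\frac12$, $\gamma=\frac12$, or $\gamma<\frac12$, respectively.

\item Here $g(t)=(-\log t)^{-1/\gamma}$. For large $n$, the event $\{\pm\exp((\sqrt n/\rho)^\gamma)\,t_n\le u\}$ equals
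\[
\bigl\{\pm W_n\le(\rho^{-\gamma}-n^{-\gamma/2}\log u)^{-1/\gamma}\bigr\}\,,
\]
and this threshold tends to $\rho$.

Next, $\kappa_j(t)=(\log t/\log h_j(t))^{1/\gamma}$, so $\kappa_2(t)\to1$. The bounds $\frac t2\,g(\frac t2)\le r(t)-1\le tg(t)$ show that $t^2=o(r(t)-1)$ and $\log(r(t)-1)\sim\log t$. Therefore
\[
h_1(t)=\bigl|(r(t)-1)\cos t-(1-\cos t)\bigr|\sim r(t)-1\,,
\]
and $\kappa_1(t)\to1$.\qed
\end{enumerate}

\end{document}
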